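# A short stability proof for the prescribed time sliding mode controller of Chen, Ju, Wang and Li

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many space missions require an error to vanish by a deadline. For this purpose Chen, Ju, Wang and Li designed a sliding mode controller for chains of $n\ge2$ integrators with known drift, known nonvanishing input gain and a matched disturbance of known bound. They showed that, for a design parameter $\eta>n$, the state reaches zero by the prescribed time $t_f$ and the input stays bounded. This paper gives a simpler proof, in which their repeated integrations are replaced by one inequality. For $n\ge3$, a plain sum $V$ of $n$ absolute values satisfies $(t_f-t)\dot V\le-\eta V$, and for $n=2$ a single weight is added. Stability, convergence and boundedness of the input follow together. For $n\ge3$ the proof also removes the logarithmic factors from the original estimates and allows $\eta=n$. The vector second-order case is treated under a global invertibility assumption, and spacecraft attitude tracking under an explicit condition on the initial state and the reference.

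*Keywords*: prescribed time stability; sliding mode control; $\ell^1$ Lyapunov function; bounded input; matched disturbances.

## 1. Introduction

In rendezvous and docking, a spacecraft has to reach its commanded attitude before a deadline, so asymptotic stability is not enough. Finite-time control [1] gives a settling time that depends on the initial state, and fixed-time control [2] bounds this time uniformly. Prescribed time control makes the deadline $t_f$ a parameter of the controller; see the surveys [3], [4].

Song, Wang, Holloway and Krstić [5] obtain prescribed time regulation by dividing the first state by a power of $t_f-t$ and differentiating. Chitour, Ushirobira and Bouhemou [6] simplify that analysis with a time-varying dilation, which reduces boundedness of the input to boundedness of a scaled state. Shakouri and Assadian [7] use a triangular change of coordinates built from Stirling numbers. However, [6] and [7] choose their gains through matrix inequalities or a Lyapunov equation, so they do not give the threshold $\eta>n$ for the law studied here. Ye and Song [8] treat a different, nonlinear sliding mode law. Abel, Steeves, Krstić and Janković [9], following Krstić and Bement [10], write a prescribed time safety filter as a chain of first-order stages, which they estimate by variation of constants and backward induction.

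Chen, Ju, Wang and Li [11] combine the scaling of [5] with sliding mode control. Their main result, [11, Theorem 3], is prescribed time stability in every order, and its proof also bounds the input. That proof, the only one known to us, has four steps. It estimates the sliding variable, integrates the estimate $n-1$ times using primitives of $t^k\ln(t_f-t)$, recovers the states one by one, and invokes LaSalle's principle after $t_f$.

This paper proves the same theorem for the same controller. Its contributions are the following.

1) The first three steps are replaced by one differential inequality, and no invariance principle is needed. The proof covers all Filippov solutions and makes Lyapunov stability explicit.
2) For $n\ge3$, the inequality gives the optimal decay exponent with no logarithm, and it allows $\eta=n$. Examples show that both improvements fail for $n=2$.
3) The argument applies componentwise to the vector system of [11] under Assumption 2 below, and to the attitude controller of [11] under condition (21).

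The controllers are those of [11]. The scaled variables are in the spirit of [5], [6], and the chain of first-order stages is in the spirit of [9], [10]. Adding absolute values in a system with a dominant diagonal is the classical $\ell^1$ logarithmic norm estimate [12]. What is added here is the observation that the closed loop of [11], in suitable variables, already has the dominance required.

Section 2 fixes the model and the definitions. Section 3 contains the proofs; the main theorem is in Section 3.3, whose proof for $n\ge3$ can be read directly after Section 2.2. Section 4 treats the spacecraft, and Section 5 concludes.

## 2. Problem statement and preliminaries

This section recalls the model that motivates the controller, and then the notions used in the proofs.

### 2.1 Spacecraft attitude dynamics

Let $q=(q_v,q_4)\in\mathbb R^3\times\mathbb R$ be the unit quaternion of a rigid spacecraft. With angular velocity $\omega$, inertia matrix $J$, control torque $U$ and disturbance $d$, the motion obeys

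$$\dot q_v=\tfrac12T(q)\omega,\qquad \dot q_4=-\tfrac12q_v^T\omega,\qquad J\dot\omega=-\omega^\times J\omega+U+d. \tag{1}$$

Here $a^\times$ is the matrix of the cross product with $a$, and $T(q)=q_4I+q_v^\times$ has determinant $q_4$. Given a reference $r(t)$ for $q_v$, the aim is to make $e=q_v-r$ vanish for $t\ge t_f$.

### 2.2 Preliminary

Fix $t_f>0$ and write $\tau=t_f-t$. As in [11], the motion starts at $t=0$; other initial times are discussed in Remark 4.

**Definition 1.** (Solution, [13]): A solution is a locally absolutely continuous function that satisfies the closed-loop equations almost everywhere, where $\operatorname{sign}(0)$ may take any value in $[-1,1]$. This includes all Filippov solutions. Statements about derivatives and inputs are meant almost everywhere.

**Definition 2.** (Prescribed time stability, cf. [11]): The origin is prescribed time stable if the following hold for the chosen $t_f$. Solutions exist from every initial state, and all of them extend to $[0,\infty)$. The origin is Lyapunov stable. Every solution satisfies $x(t)=0$ for $t\ge t_f$.

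**Assumption 1.** The disturbance is measurable, and $\|d(t)\|_\infty\le K$ for a known $K>0$.

The bound on $\dot d$ assumed in [11] is not needed.

We use the basic existence theorem for differential inclusions [13, §7]. Let the right-hand side be defined on $[a,b)\times\Omega$, with $\Omega$ open, and have nonempty compact convex values. Suppose it is measurable in $t$, upper semicontinuous in $x$ and bounded on compact sets. Then a solution starts from every point, and every solution continues until it reaches time $b$ or leaves every compact subset of $\Omega$. All closed loops below satisfy these hypotheses on $[0,t_f)$ and on $[t_f,\infty)$.

We also use two rules of calculus for locally absolutely continuous real functions. First, $\frac{d}{dt}|v|=\operatorname{sign}(v)\dot v$ where $v\neq0$, and $\frac{d}{dt}|v|=0$ at almost every zero of $v$, since these are minima of $|v|$. Second, on $[0,t_f)$,

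$$\tau\dot V\le-\lambda V\quad\Longrightarrow\quad V(t)\le(\tau/t_f)^\lambda\,V(0), \tag{2}$$

because $V/\tau^\lambda$ has derivative $(\tau\dot V+\lambda V)/\tau^{\lambda+1}\le0$.

## 3. Main contribution

This section proves the three theorems of [11] in their original order.

### 3.1 A second-order system case

Consider

$$\dot x_1=x_2,\qquad \dot x_2=f(x)+g(x)u+d, \tag{3}$$

where $f,g$ are continuous and $g$ has no zeros. The sliding variables are $s=\tau x_2+\eta x_1$ before $t_f$ and $\sigma=x_1+x_2$ afterwards. With $K_1>0$, the control law of [11] is

$$u=-\frac1{g(x)}\begin{cases}f(x)+K\operatorname{sign}(s)+\dfrac{(\eta-1)x_2}{\tau}+\dfrac{\eta s}{\tau^2}&(t<t_f),\\[2mm] f(x)+K\operatorname{sign}(\sigma)+K_1\sigma+x_2&(t\ge t_f).\end{cases} \tag{4}$$

**Theorem 1.** Let Assumption 1 hold and $\eta>2$. Then system (3) with the law (4) is prescribed time stable, and $u$ is bounded along every solution.

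**Proof.** We treat the two time intervals in turn.

1) Let $t<t_f$ and put $w=d-K\operatorname{sign}(s)$. The closed loop is

$$\tau\dot x_1=-\eta x_1+s,\qquad \tau\dot s=-\eta s+\tau^2w,\qquad sw\le0. \tag{5}$$

For any $\varepsilon>0$, the function $V=\varepsilon|x_1|+|s|$ therefore satisfies

$$\tau\dot V\le-\eta V+\varepsilon|s|\le-(\eta-\varepsilon)V. \tag{6}$$

Take $\varepsilon=\eta-2$. Then $V\le(\tau/t_f)^2V(0)$ by (2). Since $\tau x_2=s-\eta x_1$, it follows that

$$\frac{|x_1|}{\tau^2}+\frac{|x_2|}{\tau}\le C\|x(0)\|, \tag{7}$$

where $C$ depends only on $\eta$ and $t_f$. So the solution exists on $[0,t_f)$, is bounded by a fixed multiple of $\|x(0)\|$, and tends to zero. The terms $x_2/\tau$ and $s/\tau^2$ are bounded by (7), and hence so are $u$ and $\dot x$. The solution thus extends to $t_f$ with $x(t_f)=0$.

2) Let $t\ge t_f$. Now $\dot\sigma=-K_1\sigma+d-K\operatorname{sign}(\sigma)$, so $|\sigma|$ is nonincreasing and remains zero. Then $\dot x_1=-x_1$, which forces $x\equiv0$. This is indeed a solution, with $\operatorname{sign}(0)=d/K$, and its input is bounded. ∎

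**Remark 1.** Inequality (6) also contains the decay rate found in [11]. Given $t<t_f$, use the constant $\varepsilon=1/(1+\ln(t_f/\tau))$ on $[0,t]$. Then $\varepsilon\le1$ and $(t_f/\tau)^\varepsilon\le3$, so (2) gives

$$|x_1(t)|+|s(t)|\le3\big(1+\ln(t_f/\tau)\big)(\tau/t_f)^\eta\big(|x_1(0)|+|s(0)|\big).$$

The logarithm cannot be removed. For $d\equiv K$, the pair $x_1=\tau^\eta\ln(t_f/\tau)$, $s=\tau^\eta$ solves (5). At $\eta=2$ it has $\dot x_2=2\ln(t_f/\tau)-3$, so its input is unbounded.

### 3.2 A practical second-order system case

Consider

$$\dot x_1=F(x),\qquad \dot x_2=H(x)+G(x)u+d, \tag{8}$$

where $x_1,x_2,u,d\in\mathbb R^m$ and $F,G,H$ are smooth. Put $B=\partial F/\partial x_2$, $s=\tau F+\eta x_1$ and $\sigma=x_1+F$. With a positive definite matrix $K_1$, the control law of [11] is

$$u=-(BG)^{-1}\Big(\frac{\partial F}{\partial x_1}F+BH+v\Big),\qquad v=\begin{cases}K\|B\|\operatorname{sign}(s)+\dfrac{(\eta-1)F}{\tau}+\dfrac{\eta s}{\tau^2}&(t<t_f),\\[2mm]K\|B\|\operatorname{sign}(\sigma)+K_1\sigma&(t\ge t_f).\end{cases} \tag{9}$$

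The sign acts componentwise. The matrix norm is not specified in [11]; we take the one induced by $\|\cdot\|_\infty$, to match Assumption 1.

**Assumption 2.** The matrix $BG$ is everywhere invertible, and $\Phi(x)=(x_1,F(x))$ is a diffeomorphism of $\mathbb R^{2m}$ onto itself with $\Phi(0)=0$.

**Theorem 2.** Let Assumptions 1 and 2 hold and $\eta>2$. Then system (8) with the law (9) is prescribed time stable, and $u$ is bounded along every solution.

**Proof.** On both time intervals, $\ddot x_1=Bd-v$.

1) Let $t<t_f$ and put $w=Bd-K\|B\|\operatorname{sign}(s)$. Since $\|Bd\|_\infty\le K\|B\|$, each component of $(x_1,s,w)$ satisfies (5). Hence each component of $(x_1,F)$ satisfies (7), with $\Phi(x(0))$ in place of $x(0)$. The maps $\Phi$ and $\Phi^{-1}$ are continuous and fix the origin. So $x$ stays in a compact set, tends to zero, and is uniformly small when $x(0)$ is small. The terms $F/\tau$ and $s/\tau^2$ are bounded, and hence so are $u$ and $\dot x$.

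2) Let $t\ge t_f$ and put $w=Bd-K\|B\|\operatorname{sign}(\sigma)$. Then

$$\dot x_1=\sigma-x_1,\qquad\dot\sigma=\sigma-x_1-K_1\sigma+w,\qquad\sigma^Tw\le0.$$

Thus $W=\|x_1\|_2^2+\|\sigma\|_2^2$ satisfies $\dot W\le2W$. As $W(t_f)=0$, we get $W\equiv0$ and $x\equiv0$. This is a solution, because $\operatorname{sign}(0)$ can be chosen to make $w=0$, and its input is bounded. ∎

**Remark 2.** The condition on $\Phi$ is not stated in [11, Theorem 2], but that theorem fails without a condition of this kind. Take $m=1$, $F=\tanh x_2$, $H=0$ and $G=1$. The law (9) is defined everywhere, yet $|\dot x_1|<1$, so no input brings $x_1(0)>t_f$ to zero by time $t_f$.

### 3.3 A general high-order system case

For $n\ge2$, consider

$$\dot x_i=x_{i+1}\quad(1\le i<n),\qquad \dot x_n=f(x)+g(x)u+d, \tag{10}$$

where $f,g$ are continuous and $g$ has no zeros. For $t<t_f$, write $X=(x_1,\tau x_2,\dots,\tau^{n-1}x_n)^T$. The sliding variable of [11] is

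$$s=\tau^{\eta+n-1}\frac{d^{n-1}}{dt^{n-1}}\Big(\frac{x_1}{\tau^\eta}\Big)=\sum_{i=0}^{n-1}c_i\tau^ix_{i+1}, \tag{11}$$

where the $c_i$ are constants and $c_{n-1}=1$. Differentiating the sum gives

$$\tau\dot s=p(X)+\tau^n\dot x_n,\qquad p(X)=\sum_{i=0}^{n-2}\big(c_i-(i+1)c_{i+1}\big)X_{i+2}. \tag{12}$$

For $t\ge t_f$, the sliding variable is $\sigma=x_n+\sum_{i<n}a_ix_i$, where the companion matrix $A$ with last row $(-a_1,\dots,-a_{n-1})$ is Hurwitz. With $K_1>0$, the control law is

$$u=-\frac1{g(x)}\begin{cases}f(x)+K\operatorname{sign}(s)+\dfrac{p(X)+(\eta+n-2)s}{\tau^n}&(t<t_f),\\[2mm] f(x)+K\operatorname{sign}(\sigma)+K_1\sigma+\sum_{i<n}a_ix_{i+1}&(t\ge t_f).\end{cases} \tag{13}$$

This is the law (40) of [11], with two misprints corrected. The sum defining $p$ is printed there with upper limit $n-1$, which involves the undefined $c_n$ and $x_{n+1}$. Also, the statement of Theorem 3 there omits the factor $\tau^{\eta+n-1}$ that appears in its definition (36) of $s$.

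**Theorem 3.** Let Assumption 1 hold, $n\ge2$ and $\eta>n$. Then system (10) with the law (13) is prescribed time stable, and $u$ is bounded along every solution. If $n\ge3$, this holds for all $\eta\ge n$, and

$$\|X(t)\|_1\le\kappa\,(\tau/t_f)^\eta\,\|X(0)\|_1\qquad(0\le t<t_f), \tag{14}$$

where $\kappa$ depends only on $n$ and $\eta$.

**Proof.** For $n=2$ the law (13) is (4), and Theorem 1 applies. Let $n\ge3$.

1) Let $t<t_f$. Together with $s$, consider its analogues of lower order,

$$s_k=\tau^{\eta+k-1}\frac{d^{k-1}}{dt^{k-1}}\Big(\frac{x_1}{\tau^\eta}\Big)=\sum_{j=1}^k\binom{k-1}{j-1}(\eta)_{k-j}\,X_j\qquad(1\le k\le n). \tag{15}$$

The second equality is Leibniz's rule, with $(\eta)_i=\eta(\eta+1)\cdots(\eta+i-1)$ and $(\eta)_0=1$. Thus $s_n=s$ and $(s_1,\dots,s_n)^T=LX$, where $L$ is a constant triangular matrix with unit diagonal.

For $k<n$, apply the product rule to the first expression in (15). For $k=n$, substitute (13) into (12). With $w=d-K\operatorname{sign}(s)$, this gives

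$$\begin{aligned}\tau\dot s_k&=-(\eta+k-1)s_k+s_{k+1}\qquad(k<n),\\ \tau\dot s_n&=-(\eta+n-2)s_n+\tau^nw,\qquad s_nw\le0.\end{aligned} \tag{16}$$

Take

$$V=|s_1|+\dots+|s_n|=\|LX\|_1.$$

In (16), $s_1$ is damped at rate $\eta$. Every other $s_k$ is damped at rate at least $\eta+1$ and enters the preceding equation with coefficient $1$. Passing to absolute values and adding, we obtain

$$\tau\dot V\le-\eta|s_1|-(\eta+1)\sum_{k=2}^n|s_k|+\sum_{k=2}^n|s_k|=-\eta V. \tag{17}$$

By (2), this proves (14) with $\kappa=\|L\|_1\|L^{-1}\|_1$. Since $\eta\ge n$, it follows that

$$\frac{\|X\|_1}{\tau^n}=\sum_{k=1}^n\frac{|x_k|}{\tau^{\,n+1-k}}\le C\|x(0)\|, \tag{18}$$

where $C$ depends only on $n$, $\eta$ and $t_f$. So the solution exists on $[0,t_f)$, is bounded by a fixed multiple of $\|x(0)\|$, and tends to zero. The term with denominator $\tau^n$ in (13) is a fixed linear function of $X/\tau^n$, so $u$ and $\dot x$ are bounded. The solution thus extends to $t_f$ with $x(t_f)=0$.

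2) Let $t\ge t_f$. Now $\dot\sigma=-K_1\sigma+d-K\operatorname{sign}(\sigma)$, so $|\sigma|$ is nonincreasing and remains zero. Then $z=(x_1,\dots,x_{n-1})^T$ solves $\dot z=Az$ with $z(t_f)=0$, which forces $x\equiv0$. This is indeed a solution, with $\operatorname{sign}(0)=d/K$, and its input $-(f(0)+d)/g(0)$ is bounded. ∎

**Remark 3.** The exponent in (14) is optimal. For every admissible $d$, the function $x_1=\tau^\eta$ gives a solution on $[0,t_f)$ with $s\equiv0$ and $\operatorname{sign}(0)=d/K$. For $n-1<\eta<n$, this solution is bounded while $\dot x_n$ is a nonzero multiple of $\tau^{\eta-n}$, so its input is unbounded. Hence the threshold $\eta\ge n$ cannot be lowered.

**Remark 4.** A start at $t_0<t_f$ is covered by shifting time, which replaces $t_f$ by $t_f-t_0$. For a start at $t_0\ge t_f$, the variable $\sigma$ decays exponentially and drives the Hurwitz system $\dot z=Az+(0,\dots,0,\sigma)^T$, so the origin is globally exponentially stable. Finite-time convergence is false for such starts, since a nonzero solution on $\sigma=0$ never reaches the origin.

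## 4. Application to spacecraft attitude control

Return to system (1). Let $r$ be of class $C^2$ with $\dot r$ and $\ddot r$ bounded. Let $\hat d(t)$ be a measurable estimate of the disturbance with $\|d-\hat d\|_\infty\le K_2(t)$, where $K_2$ is known, continuous and bounded. In [11] such an estimate comes from a disturbance observer; only the error bound is used here.

Put $B=\frac12T(q)J^{-1}$, $s=\tau\dot e+\eta e$ and $\sigma=e+\dot e$. With $K_1>0$ and the switch made exactly at $t_f$, the torque of [11] is

$$U=\omega^\times J\omega-\hat d-B^{-1}\big(\tfrac12\dot T(q)\omega-\ddot r+v\big), \tag{19}$$

$$v=\begin{cases}K_2\|B\|\operatorname{sign}(s)+\dfrac{(\eta-1)\dot e}{\tau}+\dfrac{\eta s}{\tau^2}&(t<t_f),\\[2mm]K_2\|B\|\operatorname{sign}(\sigma)+\dot e+\tfrac12K_1\sigma&(t\ge t_f).\end{cases} \tag{20}$$

This law is defined only where $q_4\ne0$, so the motion must be kept in that set.

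**Corollary 1.** In this setting, let Assumption 1 hold and $\eta>2$. Put $\mu_j=\max\{|e_j(0)|,\,|s_j(0)|/\eta\}$ for $j=1,2,3$, and suppose that

$$\|\mu\|_2+\sup_{t\ge0}\|r(t)\|_2<1. \tag{21}$$

Then every solution of (1), (19), (20) extends to $[0,\infty)$, has bounded torque, and satisfies $e(t)=0$ for $t\ge t_f$.

**Proof.** As long as $q_4\ne0$, we have $\ddot e=B(d-\hat d)-v$.

1) For $t<t_f$, each pair $(e_j,s_j)$ satisfies (5), as in Theorem 2. Hence $|s_j|$ is nonincreasing, so $|s_j|\le\eta\mu_j$. Applying (2) to $V=|e_j|-\mu_j$ with $\lambda=\eta$ gives $|e_j|\le\mu_j$. By (21), $|q_4|$ stays bounded away from zero, and $B^{-1}$ is bounded.

Estimate (7) bounds $e/\tau^2$ and $\dot e/\tau$. Therefore $\omega=2T(q)^{-1}(\dot e+\dot r)$ and $U$ are bounded, and the solution reaches $t_f$ with $e=\dot e=0$.

2) For $t\ge t_f$, each $|\sigma_j|$ is nonincreasing, so $\sigma\equiv0$ and $e\equiv0$. Thus $q_v=r$, and the same bounds on $B^{-1}$, $\omega$ and $U$ let the solution continue for all time. ∎

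For a maneuver from rest to $r\equiv0$, we have $\mu_j=|e_j(0)|$, and (21) says only that $q_4(0)\ne0$.

## 5. Conclusion

The closed loop of Chen, Ju, Wang and Li is a chain of damped first-order equations in the variables (15). For $n\ge3$, adding their absolute values gives $(t_f-t)\dot V\le-\eta V$, and one weight handles $n=2$. This proves prescribed time stability with bounded input for $\eta>n$, under a matched disturbance of known bound. For $n\ge3$ it also gives the optimal decay exponent and the endpoint $\eta=n$. As in the theorems of [11], the feedback is ideal: sampling, measurement noise and input constraints are not considered.
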